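# Zeroth-Order SAM: Recovering Top-Eigenvalue Regularization via Stable-Rank Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which minima are selected by sharpness-aware minimization (SAM) when its ascent direction is estimated from $q$ random finite differences, as in AdaZo-SAM, the optimizer underlying LORENZA. We derive the limiting flow along a manifold of minimizers for every $q$. With one query, the method minimizes the trace of the Hessian $H$. SAM's pressure on the top eigenvalue returns once $q$ exceeds the stable rank $s=\|H\|_F^2/\|H\|^2$, however large the dimension. This threshold holds up to logarithms for every spectrum and is sharp for spiked and power-law spectra, where the gradient's mean squared alignment with the top eigenvector tends to $(1-s/q)_+$. Additionally, we show that a universally decreasing spectral sharpness measure exists exactly when $q=1$ or $\operatorname{rank}H\le2$. In all other cases, a suitable loss makes the method carry any prescribed spectrum to any other.

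## 1 Introduction

SAM (Foret et al., 2021) steers training toward flat minima at the price of two backpropagations per step, a substantial cost for large language models. To avoid it, Refael et al. (2025) proposed AdaZo-SAM and its low-rank version LORENZA. These estimate the ascent direction from $q$ random finite differences, which we call queries.

It is not clear how much of SAM survives this substitution. Full-batch SAM lowers the top Hessian eigenvalue because its perturbation aligns with the top eigenvector. In dimension $d$, the zeroth-order estimate has cosine only about $\sqrt{q/(d+q)}$ with the gradient. The convergence guarantee of AdaZo-SAM does not settle the matter, since its descent inequality uses only the length of the perturbation. This raises a question: **which sharpness does zeroth-order SAM minimize, and how many queries restore the bias of SAM?**

We answer it by reducing the fast oscillations of the gradient to a Markov chain and analyzing its stationary law. The number of queries needed is the stable rank $s$ of the Hessian. It can be so small that the estimate is still almost orthogonal to the gradient.

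*Table 1. Direction descended along the minimizers. The last two rows hold to leading order under the hypotheses of (5).*

| Ascent direction | Direction descended | Always decreasing |
|---|---|---|
| Exact (Wen et al., 2023) | $\nabla\lambda_1$ | $\lambda_1$ |
| $q=1$ | $\nabla\operatorname{tr}H$ | $\operatorname{tr}H$ |
| $1\ll q\le s$ | $\nabla\operatorname{tr}H+\frac q3\frac{\nabla\operatorname{tr}H^3}{\operatorname{tr}H^2}$ | no spectral measure |
| $q>s$ | $\nabla\operatorname{tr}H+\frac s3\frac{\nabla\operatorname{tr}H^3}{\operatorname{tr}H^2}+(q-s)\nabla\lambda_1$ | no spectral measure, if the rank is at least 3 |

## 2 Related work

**Implicit bias of SAM.** Bartlett et al. (2023) showed that SAM on a quadratic oscillates along the top eigenvector. Step 1 of our Appendix A.4 is a stationary, noisy version of their potential argument. Wen et al. (2023) proved that full-batch SAM follows the gradient flow of a simple top eigenvalue, and that single-sample SAM follows that of the trace. We adopt their manifold setting and time scale. Ahn et al. (2024) minimize the trace using isotropic perturbations, and our case $q=1$ is close to theirs.

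**Zeroth-order optimization.** Ji et al. (2026) apply the update studied here to sparse training. Zhang et al. (2025) show that zeroth-order descent favors small trace. Gong and Li (2025) interpolate between average and worst-case sharpness by tilting the objective. Song et al. (2026) relate the stability of zeroth-order descent, also with several queries, to the whole spectrum. In these last three works the estimate drives the descent step. Here it enters only through a normalized ascent step.

**Drift without a regularizer.** Gradient noise can make SGD circulate along minimizers (Damian et al., 2021; Li et al., 2022). In our setting the descent gradient is exact, and the drift is determined by the Hessian. The accessibility argument in Appendix A.5 follows Carathéodory's idea for one-forms without an integrating factor.

## 3 Method

### 3.1 Limiting flow of SAM with zeroth-order ascent

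Let $f$ be smooth on $\mathbb R^d$, with $d\ge4$. Drawing fresh independent $u_j\sim\mathcal N(0,I)$ at each step, consider

$$\hat\nabla f(x)=\frac1q\sum_{j=1}^q\langle\nabla f(x),u_j\rangle u_j,\qquad \epsilon_t=\frac{\hat\nabla f(x_t)}{\|\hat\nabla f(x_t)\|},\qquad x_{t+1}=x_t-\eta\nabla f(x_t+\rho\epsilon_t).\tag{1}$$

This is full-batch AdaZo-SAM in the form treated in Appendix A of Refael et al.: a vanishing finite-difference step and a plain descent update. Their Algorithm 1 prints the opposite sign for the estimate, and we follow their Eq. (1) and proofs. The law of $\epsilon_t$ depends only on the direction $e$ of the gradient, chosen arbitrarily when the gradient vanishes.

Let $\Gamma$ be a smooth manifold of local minimizers, of codimension $1\le k<d$, on which $H=\nabla^2f$ has rank $k$. Write $\lambda_1\ge\dots\ge\lambda_k>0$ for the nonzero eigenvalues, $v_i$ for the eigenvectors, and $P$ for the tangent projector. The vector $J_i=P\nabla^3f[v_i,v_i]$ equals $\nabla_\Gamma\lambda_i$ when $\lambda_i$ is simple. With $\chi_n$ a chi variable with $n$ degrees of freedom, put

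$$D=d+q-1,\qquad a=\mathbb E\chi_q/\mathbb E\chi_D,\qquad \sigma^{-2}=Da^2\in[q-1,q].$$

**Definition 3.1 (Alignment weights).** Consider the Markov chain

$$g'=g-H^2\epsilon/a\tag{2}$$

on the range of $H$, where $\epsilon$ is drawn as in (1) for the direction $e=g/\|g\|$. The alignment weights are $m_i=\mathbb E\langle e,v_i\rangle^2$ under its stationary law, which is unique by Lemma A.2.

The weights sum to one and depend only on $q$, $d$ and the eigenvalue ratios.

**Theorem 3.2 (Limiting flow).** Let $U$ be a compact neighborhood of $X_0$ in $\Gamma$, and let $x_0=X_0+O(\eta\rho)$. Let $\eta,\rho\to0$ at any relative rate. The processes $T\mapsto x_{\lfloor T/(\eta\rho^2)\rfloor}$, stopped when their projection on $\Gamma$ leaves $U$, are tight. While it is interior to $U$, every limit solves

$$\dot X=-\frac1{2D}\sum_{i=1}^k\bigl(1+(q-1)m_i\bigr)J_i .\tag{3}$$

The proof is in Appendix A.2. Since $\sum_iJ_i=\nabla_\Gamma\operatorname{tr}H$, the default choice $q=1$ gives exactly the gradient flow of $\operatorname{tr}H/(2d)$.

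### 3.2 Top-eigenvector alignment via stable-rank many queries

Put $\alpha_i=(\lambda_i/\lambda_1)^2$, $s=\sum_i\alpha_i$ and $s_4=\sum_i\alpha_i^2\le s$.

**Theorem 3.3 (Few queries).** Suppose $2\le q\le s/3$. Let $z>1$ be the number for which $p_i=\sigma^2/(z/\alpha_i-1)$ sums to one. For an absolute constant $C$,

$$\sum_i|m_i-p_i|\le Cs^{-1/4},\qquad m_1\le Cs^{-1/2}.$$

The numbers $p_i/\sigma^2$ are Bose–Einstein occupation numbers for about $q$ particles on the energy levels $\log(1/\alpha_i)$. The next theorem shows that further queries condense on the top of the spectrum.

**Theorem 3.4 (Stable-rank threshold).** Consider any sequence of problems with $q\to\infty$, $q\le d$ and $s_4=o(q/\log^{52}q)$. Fix $\delta\in(0,1)$ and let $I_\delta=\{i:\lambda_i\ge(1-\delta)\lambda_1\}$. Then

$$\sum_{i\in I_\delta}m_i=\Bigl(1-\frac sq\Bigr)_++o(1),\qquad \sum_{i\notin I_\delta}\Bigl|m_i-\frac{\alpha_i}{\max(s,q)}\Bigr|=o(1).\tag{4}$$

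The proofs are in Appendices A.3 and A.4. We have not optimized the exponent 52. Because $s_4\le s$, the top of the spectrum receives weight tending to one for *every* spectrum once $s\log^{52}q\ll q\le d$.

If $\lambda_2/\lambda_1$ is also bounded away from one, substituting (4) into (3) gives

$$-2D\dot X=\nabla_\Gamma\operatorname{tr}H+\frac{\min(q,s)}3\,\frac{\nabla_\Gamma\operatorname{tr}H^3}{\operatorname{tr}H^2}+(q-s)_+\nabla_\Gamma\lambda_1+o(q)\max_i\|J_i\|.\tag{5}$$

Each query beyond the stable rank thus adds one unit of top-eigenvalue regularization. The trace term is always present.

### 3.3 Existence of a sharpness measure

The middle term of (5) is not a gradient. The following result shows that this obstruction is present at every finite $q\ge2$.

**Theorem 3.5 (Dichotomy).** Fix $q$, $k$ and $d>k$.

1. If $q=1$ or $k\le2$, there is a symmetric, homogeneous, strictly increasing function of $(\lambda_1,\dots,\lambda_k)$ that is nonincreasing along (3) for every loss.
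2. If $q\ge2$ and $k\ge3$, let $\lambda^0,\lambda^1\in(0,\infty)^k$ be arbitrary. There are a smooth loss, a global minimizer $x_0$ with nonzero Hessian spectrum $\lambda^0$, and $T>0$ with the following property. As $\eta,\rho\to0$, the iterate $x_{\lfloor T/(\eta\rho^2)\rfloor}$ converges in probability to a global minimizer with nonzero Hessian spectrum $\lambda^1$.

The proof is in Appendix A.5. In particular, two queries can multiply every Hessian eigenvalue by an arbitrarily large factor. One query cannot.

## 4 Examples

**Power-law spectra.** Let $\lambda_i=i^{-\gamma}$ with $0<\gamma<1/2$. Then $s\sim k^{1-2\gamma}/(1-2\gamma)$ and $s_4=O(k^{1-4\gamma}+\log k)$. If $k\to\infty$ and $q/s\to c\in(0,\infty)$, Theorem 3.4 gives $m_1\to(1-1/c)_+$. For $\gamma=1/4$ the threshold is $2\sqrt k$ queries. At this scale the mean cosine $a$ between the estimate and the gradient tends to zero.

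**Spiked spectra.** Take one eigenvalue equal to $1$ and $k-1$ eigenvalues equal to $k^{-\gamma}$, with $0<\gamma<1/2$. The same transition occurs, at $q\sim k^{1-2\gamma}$.

## 5 Discussion

The number of queries in zeroth-order SAM determines which minima it prefers, and the relevant scale is the stable rank of the Hessian.

When $s_4$ is within a polylogarithmic factor of $s$, we locate the transition only between $s/3$ and $s\operatorname{polylog}(s)$. We expect the Bose–Einstein law to describe this window too, but have not proved it. Our results take $\eta,\rho\to0$ before the dimension grows. They do not cover mini-batch noise, Adam's moments or LORENZA's low-rank projection.

## References

- Ahn, Jadbabaie, Sra. How to escape sharp minima with random perturbations. ICML, 2024.
- Bartlett, Long, Bousquet. The dynamics of sharpness-aware minimization. JMLR, 2023.
- Damian, Ma, Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
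- Foret, Kleiner, Mobahi, Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- Gong, Li. Zeroth-order sharpness-aware learning with exponential tilting. arXiv:2510.16157, 2025.
- Hairer, Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. 2011.
- Ji, Li, Deng, Afghah, Ma. ZO-SAM. arXiv:2603.13115, 2026.
- Kurtz. Averaging for martingale problems and stochastic approximation. 1992.
- Lewis. Derivatives of spectral functions. Math. Oper. Res., 1996.
- Li, Wang, Arora. What happens after SGD reaches zero loss? ICLR, 2022.
- Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- Refael, Arbel, Lindenbaum, Tirer. LORENZA. arXiv:2502.19571, 2025.
- Song, Zhang, Li, He, Muehlebach, Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- Wen, Ma, Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.
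- Zhang, Li, Thekumparampil, Oh, Muehlebach, He. Zeroth-order optimization finds flat minima. arXiv:2506.05454, 2025.

## A Proofs

### A.1 Preliminaries

We work in the eigenbasis of $H$. Primes denote successive times, $v_I$ is the restriction of $v$ to coordinates $I$, and $\|v\|_A^2=\langle v,Av\rangle$. With $A=H^2$, $R=\|g\|$ and $\zeta=\epsilon/a-e$, the chain (2) reads

$$g'=g-A(e+\zeta).$$

A one-dimensional log-concave law of variance $v$ has density at most $v^{-1/2}$ and centered fourth moment at most $Cv^2$ (Lovász and Vempala, 2007).

**Lemma A.1.** Conditionally on $e$, the following hold.

(a) The density of $\epsilon$ on the sphere is proportional to $\langle\epsilon,e\rangle^{q-1}\mathbf 1_{\langle\epsilon,e\rangle>0}$. Moreover, $\mathbb E\epsilon=ae$ and $\mathbb E\epsilon\epsilon^\top=(I+(q-1)ee^\top)/D$.

(b) The one-dimensional marginals of $\zeta$ are log-concave, and $\operatorname{Cov}\zeta\preceq\sigma^2I$. If $q\le d$ and $q$ is large, then $\operatorname{Cov}\zeta\succeq\sigma^2I/5$.

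(c) There is a coupling with $\xi\sim\mathcal N(0,I)$ such that $\mathbb E\|\zeta-\sigma\xi\|^2\le4\sigma^2$.

*Proof.* Splitting each $u_j$ along $e$ shows that $\epsilon=(\chi_qe+\xi^\perp)/N$. Here $\xi^\perp$ is an independent standard Gaussian in $e^\perp$, and $N$ is the norm of the numerator. The numerator has density proportional to $\langle v,e\rangle^{q-1}e^{-\|v\|^2/2}$ on a half-space. Hence $N\sim\chi_D$ is independent of $\epsilon$, which gives (a).

On a plane containing $e$, the marginal density of $\epsilon$ is proportional to $\langle w,e\rangle^{q-1}(1-\|w\|^2)^{(d-4)/2}$ on a half-disk. This is log-concave, and so are its marginals. By (a),

$$\operatorname{Cov}\zeta=\sigma^2(I-ee^\top)+(q\sigma^2-1)ee^\top .$$

The variances $V_n=\operatorname{Var}\chi_n$ are at most $1$ and tend to $1/2$. Thus $\sigma^{-2}\ge(\mathbb E\chi_q)^2\ge q-1$, so $0\le q\sigma^2-1\le\sigma^2$. If $q\le d$, then

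$$q\sigma^2-1=\frac{1-V_D/D}{1-V_q/q}-1\ge\frac{1/4-o(1)}q .$$

This proves (b). For (c), complete $\xi^\perp$ by an independent component along $e$. That direction contributes at most $2\sigma^2$, and the others at most $\sigma^2\mathbb E(\sqrt D-N)^2\le2\sigma^2$. ∎

For fixed $q,d$, part (a) also shows that any one or two coordinates of $\epsilon$ have bounded density. Consequently,

$$\mathbb P(R'\le r\mid g)\le Cr\quad\text{and, if }k\ge2,\quad\mathbb P(R'\le r\mid g)\le Cr^2,\tag{6}$$

where $C$ depends on the spectrum only through $\lambda_1$ and $\lambda_1,\lambda_2$, respectively.

**Lemma A.2.** Fix $q,d$ and let the spectrum range over a compact subset of $(0,\infty)^k$. The kernel $\mathcal K$ of (2) has a unique stationary law, with all moments finite. For $|\varphi|\le1$,

$$|\mathcal K^n\varphi(g)-\mathbb E\varphi|\le Ce^{C\|g\|-cn}.$$

The weights are continuous in the spectrum, and $\mathbb Eee^\top=\sum_im_iv_iv_i^\top$.

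*Proof.* The variable $y=aH^{-1}g$ has bounded increments $-H\epsilon$, and $\mathbb E\langle y,H\epsilon\rangle=a\|Hy\|$. Hence $\mathbb E\|y'\|\le\|y\|-c$ for large $y$. For small $\theta>0$, the function $V=e^{\theta\|y\|}$ therefore satisfies

$$\mathbb E[V'\mid g]\le(1-c)V+C.\tag{7}$$

The projection of $\epsilon$ on the range of $H$ has a positive continuous density on $\{\|w\|<1,\ \langle w,e\rangle>0\}$. For large $n$, the path $g,(1-1/n)g,\dots,0$ uses increments in this set. So the $n$-step density is bounded below near $0$, uniformly over compact sets of nonzero $g$. By (6), one preliminary step extends this minorization to any bounded set.

Harris' theorem (Hairer and Mattingly, 2011) states that (7), together with a minorization on a sufficiently large sublevel set of $V$, yields a unique stationary law and $V$-weighted geometric convergence. Its constants depend only on those in the two conditions. This proves the first claims.

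The weights are locally uniform limits of finite-time expectations, which are continuous in the spectrum. The last claim follows from uniqueness and invariance under coordinate reflections. ∎

### A.2 Proof of Theorem 3.2

Let $X_t$ be the nearest point of $\Gamma$ to $x_t$. Put $y_t=(x_t-X_t)/(\eta\rho)$, which lies in the range of $H=H(X_t)$. Stop also when $\|y_t\|>(\eta\rho)^{-1/4}$.

The nearest-point map has derivative $P$ on $\Gamma$, and $PH=0$. Taylor expansion at $X_t$ gives, uniformly before stopping,

$$X_{t+1}-X_t=-\tfrac12\eta\rho^2P\nabla^3f[\epsilon_t,\epsilon_t]+O\bigl(\eta\rho^2(\eta+\rho)(1+\|y_t\|)^3\bigr),\tag{8}$$

$$y_{t+1}=(I-\eta H)y_t-H\epsilon_t+o(1).\tag{9}$$

For $y_t\ne0$, the gradient direction is $e_t=Hy_t/\|Hy_t\|+o(1)$.

By (9), $\|y_{t+1}\|\le\|y_t-H\epsilon_t\|+o(1)$, so (7) persists. Thus $y_t$ has uniformly bounded exponential moments up to stopping. A union bound over $O(1/(\eta\rho^2))$ steps shows that the additional stopping has vanishing probability.

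The errors in (8) therefore sum to $o(1)$ in probability. By Doob's inequality we may also replace $\epsilon_t\epsilon_t^\top$ by its conditional mean $(I+(q-1)e_te_t^\top)/D$. This gives tightness, with Lipschitz limits.

We identify the limit using occupation measures (Kurtz, 1992). Put $g_t=H(X_t)y_t/a$. The measures $\eta\rho^2\sum_t\delta_{(t\eta\rho^2,g_t)}$ are tight on bounded time intervals. Along a subsequence they converge, jointly with the stopped process, to $dT\,\Lambda_T(dg)$.

By (9), $g_{t+1}=(I-\eta H)g_t-H^2\epsilon_t/a+o(1)$. The argument for (6) then shows that $\Lambda_T$ does not charge $0$. For smooth compactly supported $\psi$ and $\varphi$, summation by parts and the martingale law of large numbers give

$$\eta\rho^2\sum_t\psi(t\eta\rho^2)\bigl(\mathbb E_t\varphi(g_{t+1})-\varphi(g_t)\bigr)\to0 .$$

The kernel of (2) is weakly continuous in $(H,g)$ away from $g=0$. Hence, for almost every $T$, the measure $\Lambda_T$ is stationary for (2) at $H(X(T))$, and Lemma A.2 identifies it. Finally, $P\nabla^3f[I]=\nabla_\Gamma\operatorname{tr}H=\sum_iJ_i$, so (8) yields (3). ∎

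### A.3 Proof of Theorem 3.3

In Appendices A.3 and A.4 the chain is stationary and $\lambda_1=1$, so $A=\operatorname{diag}(\alpha_i)$. Constants are absolute unless indicated. Set

$$\tau_I=\sigma^2\sum_{i\in I}\alpha_i,\qquad\tau=\sigma^2s,\qquad\kappa=\sigma^2s_4 .$$

Then $\mathbb E[\|A\zeta\|^2\mid g]\le\kappa$.

**Lemma A.3.** $\mathbb ER^2\le C(1+\tau)^2$.

*Proof.* Stationarity of $\|g\|^2_{A^{-1}}$ gives $2\mathbb ER=\mathbb E\|e+\zeta\|_A^2\le1+\tau$.

For $\ell=2^{-j}$, let $I=\{i:\ell/2<\alpha_i\le\ell\}$, $Y=\|g_I\|$, $\hat Y=\|(g-Ae)_I\|$ and $v=\mathbb EY^2$. If $R\ge\ell$, then $\hat Y\le(1-\ell/(2R))Y$. Otherwise $Y,\hat Y\le\ell$. In both cases

$$\hat Y^4\le Y^4-\frac{\ell Y^4}{2R}+2\ell^4 .$$

The noise $(A\zeta)_I$ is centered, with conditional second and fourth moments at most $\ell\tau_I$ and $C(\ell\tau_I)^2$. Therefore

$$\mathbb EY'^4\le\mathbb E\hat Y^4+C\ell\tau_I\mathbb E\hat Y^2+C(\ell\tau_I)^2,\qquad \mathbb E\hat Y^2\le v.$$

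Stationarity and Cauchy–Schwarz give

$$v^2\le\mathbb ER\cdot\mathbb E[Y^4/R]\le C(1+\tau)(\tau_Iv+\tau_I^2+\ell^3).$$

Thus $v\le C(1+\tau)(\tau_I+\ell^{3/2})$. Sum over $j\ge0$. ∎

**Lemma A.4.** Let $z>\max_{i\in I}\alpha_i$. One can couple $g$ with a centered Gaussian vector $\tilde e$, having independent coordinates of variances $p_i=\sigma^2\alpha_i/(z-\alpha_i)$ for $i\in I$, so that $w=e_I-\tilde e$ satisfies

$$\mathbb E\langle2g_I-z\tilde e,w\rangle\le\mathbb E\|w\|_A^2+4\sigma^2 .$$

*Proof.* The vectors $\xi$ of Lemma A.1(c) are standard Gaussian given the past, hence independent across time. Let $G$ be the stationary solution of $G'=G-A(2G/z+\sigma\xi_I)$. Then $\tilde e=2G/z$ has the stated law.

The difference $g_I-G$ has increments $-A(w+r)$, where $r=(\zeta-\sigma\xi)_I$ is conditionally centered. Stationarity of $\|g_I-G\|^2_{A^{-1}}$ gives $2\mathbb E\langle g_I-G,w\rangle=\mathbb E\|w\|_A^2+\mathbb E\|r\|_A^2$. ∎

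To prove the theorem, take all coordinates and the $z$ of its statement. From $1=\sum p_i\ge\tau/z$ we get $z\ge\tau\ge3$ and $p_1\le3/(2s)$. Hence $\|\tilde e\|^2$ has mean $1$ and variance $2\sum p_i^2\le3/s$. Since $\|e\|=1$,

$$\langle2Re-z\tilde e,w\rangle=(R+z/2)\|w\|^2+(z/2-R)(\|\tilde e\|^2-1).$$

Lemmas A.3 and A.4 now give

$$(z/2-1)\,\mathbb E\|w\|^2\le Cz\,s^{-1/2}+4\sigma^2 .$$

As $z/2-1\ge z/6$ and $\sigma^2\le z/s$, we obtain $\mathbb E\|w\|^2\le Cs^{-1/2}$. The claims follow from $\sum_i|m_i-p_i|\le\mathbb E\bigl[\|w\|\,\|e+\tilde e\|\bigr]$ and $m_1\le2p_1+2\mathbb E\|w\|^2$. ∎

### A.4 Proof of Theorem 3.4

By hypothesis, $\kappa^{1/52}\log q\to0$. If $s\ge3q$, the weights of Theorem 3.3 satisfy $\sum_i|p_i-\alpha_i/s|\le C\kappa$, and $\sum_{I_\delta}\alpha_i/s\le C_\delta s_4/s\to0$. This gives (4). We may therefore assume $s\le3q$, so that $\tau$ and $\mathbb ER^2$ are bounded.

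**Lemma A.5.** For $0<t\le1$ and any set $I$,

$$\mathbb P(R<t\sqrt\kappa)\le Ct,\qquad\mathbb P(\|g_I\|<t\tau_I)\le C\sqrt t.$$

*Proof.* The density bound for $\zeta_i$ gives

$$\mathbb P(|g_i|\le\ell)\le C\ell/(\alpha_i\sigma).\tag{10}$$

For a second bound, let $L=\ell+\alpha_i\sigma$ and $\phi(y)=\sqrt{y^2+L^2}$. This function is convex and 1-Lipschitz, and $\phi''\ge c/L$ on $|y|\le CL$. The fourth-moment bound gives $\mathbb E[\zeta_i^2;|\zeta_i|\le C\sigma\mid g]\ge c\sigma^2$. Hence

$$\mathbb E[\phi(g_i')\mid g]\ge\phi(g_i)-\alpha_i|e_i|+c\,\alpha_i^2\sigma^2L^{-1}\mathbf 1_{|g_i|\le\ell}.$$

By stationarity, $\mathbb P(|g_i|\le\ell)\le CL\sqrt{m_i}/(\alpha_i\sigma^2)$. Take $\ell=t\alpha_i\sigma^2/\sqrt{m_i}$. The two bounds become $Ct\sigma/\sqrt{m_i}$ and $C(t+\sqrt{m_i}/\sigma)$, whose minimum is at most $C\sqrt t$.

If each coordinate is exceptional with probability at most $p$, Markov's inequality shows that exceptional coordinates carry more than half of any fixed weighting with probability at most $2p$. Apply this to $R^2=\sum g_i^2$ using (10), and to $\|g_I\|\ge\sum_I\sqrt{m_i}|g_i|$ using the bound just proved. ∎

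Put $\beta=\kappa^{1/26}$. Split the coordinates into $S=\{i:\alpha_i\le\beta^{13}\}$ and its complement $F$, so that $\tau_F\le\beta^{13}$. Let $b=\|e_S\|$ and $B=Rb$.

**Step 1: the coordinates in $F$ alternate in sign.** Define

$$Q=R'\bigl(\|e_F+e_F'\|^2+(b-b')^2\bigr).$$

Stationarity gives $\mathbb E\langle g_I',A^{-1}(g-g'')_I\rangle=0$ for every $I$. Substituting the recursion,

$$\mathbb E\langle g_I',e_I+e_I'\rangle=\mathbb E\|\zeta_I\|_A^2\le\tau_I .$$

Since $Q\le R'\|e+e'\|^2=2\langle g',e+e'\rangle$, we get $\mathbb EQ\le2\tau$. Because $(-e_F,b)$ and $(e_F',b')$ are unit vectors, we also have

$$Q=2\langle g_F',e_F+e_F'\rangle+2B'(b'-b).$$

Moreover, $\mathbb E[B'b]\ge\mathbb E\langle g_S',e_S\rangle\ge\mathbb E[Bb]-\beta^{13}$ and $\mathbb E[B'b']=\mathbb E[Bb]$. Altogether,

$$\mathbb EQ\le4\tau_*,\qquad\tau_*=\min(\tau,\beta^{13}).\tag{11}$$

**Step 2: $\mathbb E|R''-R|\le C\sqrt\beta$.** Let $L=\{i:\alpha_i\le\beta/2\}\supseteq S$. By (11) and Lemma A.5, outside an event of probability $O(\beta)$,

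$$Q,Q'\le\tau_*/\beta,\qquad\|A\zeta\|,\|A\zeta'\|\le\beta^{12},\qquad R'\ge\beta^{14},\qquad\|g_L'\|\ge\beta^2\tau_L .$$

We claim that then $R''-R\le2\beta$. If $Q\le\beta^2R'$, this follows from

$$\|g''-g\|\le\sqrt{Q/R'}+2\beta^{13}+2\beta^{12}.$$

Otherwise $\beta^{14}\le R'\le\tau_*/\beta^3\le\beta^{10}$. In particular $\tau\ge\beta^{17}$, while $\tau-\tau_L\le2\kappa/\beta=2\beta^{25}$. Thus $\tau_L\ge\tau/2$ and $\|e_L'\|\ge\beta^5/2$.

If $R''\ge\beta$, the recursion gives $\|e_L''\|\le\frac12\|e_L'\|+2\beta^9$. For small $\beta$ this is impossible, because it implies

$$\beta^5/5\le\|e_L'\|-\|e_L''\|\le\sqrt{Q'/R''}\le\beta^{11/2}.$$

So $R''<\beta$, which proves the claim. The step follows from $\mathbb E|R''-R|=2\mathbb E(R''-R)_+$ and Lemma A.3.

**Step 3: $(1-R-R')_+\to0$ in probability.** Fix $0<\varepsilon<1/3$ and put $\nu=R+\|g-Ae\|$. This is a function of $g$ that lies within $\|A\zeta\|$ of $R+R'$. By Step 2, $\mathbb E|\nu'-\nu|\le C\sqrt\beta$.

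Let $\psi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ below $1-3\varepsilon$ and to $0$ above $1-2\varepsilon$. Let $\phi(y)=\log(1+y^2/h^2)$, where $h=K\sigma$ and $K\ge1$ will depend only on $\varepsilon$. Then $0\le\phi(e_1)\le\log(1+q)$, and stationarity gives

$$\mathbb E\bigl[\psi(\nu)(\phi(e_1')-\phi(e_1))\bigr]=\mathbb E\bigl[(\psi(\nu)-\psi(\nu'))\phi(e_1')\bigr]\le C_\varepsilon\sqrt\beta\log q\to0.\tag{12}$$

Condition on $g$ with $\nu\le1-2\varepsilon$. When $\|A\zeta\|\le\varepsilon$, we have $R'\le(1-\varepsilon)(1-R)$. Since $g_1'=(R-1)e_1-\zeta_1$, it follows that $|e_1'|\ge|y+W|$, where

$$y=\frac{e_1}{1-\varepsilon},\qquad W=\frac{\zeta_1}{(1-\varepsilon)(1-R)} .$$

The event $\|A\zeta\|>\varepsilon$ has probability at most $\kappa/\varepsilon^2$. By Cauchy–Schwarz, discarding it costs $O_\varepsilon(\sqrt\kappa\log q)=o(1)$ in $\mathbb E\phi(y+W)$.

The variable $W$ is centered, with $\sigma^2/5\le\mathbb EW^2\le C_\varepsilon\sigma^2$ and $\mathbb E|W|^3\le C_\varepsilon\sigma^3$. There are two cases.

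- If $|y|\le h/2$, use $\phi(y)\ge\phi(e_1)$, $\phi''(y)\ge c/h^2$ and $|\phi'''|\le C/h^3$. These give $\mathbb E\phi(y+W)-\phi(e_1)\ge c/K^2-C_\varepsilon/K^3$.
- If $|y|>h/2$, use $\phi(y)-\phi(e_1)\ge\varepsilon/5$ and $|\phi''|\le2/h^2$. These give the lower bound $\varepsilon/5-C_\varepsilon/K^2$.

For large $K$, both bounds exceed some $c_\varepsilon>0$. Then (12) forces $\mathbb P(\nu\le1-3\varepsilon)\to0$.

**Step 4: the limiting relations.** Here limits are in probability. By (11), $R'Q\to0$. We have

$$R'(e_F+e_F')=(R+R'-A)e_F-(A\zeta)_F,\qquad R'(b-b')=(R+R')b-B-B',$$

and $B'-B\to0$. With $\bar\nu=\max(R+R',1)$, Step 3 therefore yields $(\bar\nu-A)e_F\to0$ and $\bar\nu b-2B\to0$. Since $\bar\nu-1\ge0$ and $I-A\succeq0$,

$$(I-A)e_F\to0,\qquad(\bar\nu-1)\|e_F\|\to0.\tag{13}$$

Also $0\le\min(\bar\nu b,1)-b\le\min(\bar\nu-1,\|e_F\|)\to0$, so $b-\min(2B,1)\to0$. Writing $\Pi$ for the projection onto the unit ball, we conclude that $e_S-\Pi(2g_S)\to0$. This difference is bounded, so the convergence holds in $L^2$.

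**Step 5: the weights.** Apply Lemma A.4 with $I=S$ and $z=\max(1,\tau)$. Then $p_i=(1+o(1))\alpha_i/\max(s,q)$ uniformly on $S$, and $\max_Sp_i\to0$. Hence $\|\tilde e\|^2-\min(\tau,1)\to0$ in $L^2$, which implies $\tilde e-\Pi(z\tilde e)\to0$ in $L^2$.

The projection satisfies $\|\Pi u-\Pi v\|^2\le\langle u-v,\Pi u-\Pi v\rangle$. Combining this with Step 4 and Lemmas A.3 and A.4,

$$\mathbb E\|e_S-\tilde e\|^2\le\mathbb E\langle2g_S-z\tilde e,e_S-\tilde e\rangle+o(1)\le C\beta^{13}+4\sigma^2+o(1)\to0 .$$

Thus $\sum_S|m_i-p_i|\to0$ and $\sum_Fm_i=(1-s/q)_++o(1)$. Eventually $I_\delta\subseteq F$, and (13) gives $\sum_{F\setminus I_\delta}m_i\to0$. Finally, $\sum_F\alpha_i/q\le\tau_F\to0$. This proves (4). ∎

### A.5 Proof of Theorem 3.5

Here $q,d$ are fixed and spectra $\lambda\in(0,\infty)^k$ are unordered. Define

$$w_i=1+(q-1)m_i,\qquad\omega_k=\sum_iw_i\,d\lambda_i,\qquad\tilde\omega_k=\frac{\omega_k}{\sum_iw_i\lambda_i}.$$

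The form $\tilde\omega_k$ is continuous, symmetric and scale invariant. It takes the value $1$ on the radial vector $\lambda$.

**Part 1.** For $q=1$ use the trace, and for $k=1$ use $\lambda_1$. For $k=2$, the properties above give $\tilde\omega_2=d\log\lambda_1+\varphi(u)\,du$, with $u=\log(\lambda_2/\lambda_1)$ and $\varphi$ continuous. Hence $\tilde\omega_2=d\log\Phi$ for a symmetric, homogeneous, strictly increasing $C^1$ function $\Phi$.

A differentiable symmetric function of the eigenvalues has matrix gradient $\sum_i\partial_i\Phi\,v_iv_i^\top$ (Lewis, 1996). So (3) is a positive multiple of $-\nabla_\Gamma\Phi$.

**Part 2.** We show that $\tilde\omega_k$ is not exact, and then construct the loss.

*Adding a small eigenvalue.* Write $\lambda=(\bar\lambda,t)$, with $\bar\lambda$ in a compact subset of $(0,\infty)^{k-1}$. Stationarity of $g_k^2$ gives $\mathbb E[Re_k^2]=O(t^2)$. Hence

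$$m_k\le Ct^2/r+\mathbb P(R\le r).$$

By (6), $m_k\to0$ as $t\to0$ whenever $k\ge2$. For $k\ge3$, the choice $r=t^{2/3}$ gives $m_k=O(t^{4/3})$. We claim that, for $k\ge3$,

$$m(\bar\lambda,t)=(m(\bar\lambda),0)+O(t^{4/3}).\tag{14}$$

Let $\bar g$ denote the first $k-1$ coordinates, and let $\bar{\mathcal K}$ be the kernel for the spectrum $\bar\lambda$. The conditional law of $\bar g'$ given $g$ is within $Ce_k^2$ of $\bar{\mathcal K}(\bar g,\cdot)$ in total variation.

To see this, symmetrize the density in Lemma A.1(a) under $\epsilon_k\to-\epsilon_k$, which does not affect $\bar g'$. The term linear in $e_k$ cancels. For $q\ge3$ the remainder is $O(e_k^2)$ pointwise. For $q=2$ there is an additional $O(|e_k|)$ term, supported on a strip of measure $O(|e_k|)$.

For $i<k$, put $\varphi=\bar g_i^2/\|\bar g\|^2$ and $h=\sum_{n\ge0}(\bar{\mathcal K}^n\varphi-m_i(\bar\lambda))$. Lemma A.2 bounds the $n$th term by $\min(2,Ce^{C\|\bar g\|-cn})$. Thus $|h|\le C(1+\|\bar g\|)$, and $h-\bar{\mathcal K}h=\varphi-m_i(\bar\lambda)$. Since $\mathbb Eh(\bar g')=\mathbb Eh(\bar g)$ and increments are bounded,

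$$|\mathbb E\varphi-m_i(\bar\lambda)|\le C\,\mathbb E[e_k^2(1+R)]=O(t^{4/3}).$$

Together with $|\varphi-e_i^2|\le e_k^2$, this proves (14).

*The form $\omega_{k-1}$ is not exact.* Suppose $\omega_{k-1}=d\Psi$. As $\sum_iw_i$ is constant, $\Psi(\bar\lambda+t\mathbf 1)-\Psi(\bar\lambda)$ does not depend on $\bar\lambda$. By scale invariance and continuity,

$$w(\bar\lambda)=w(\bar\lambda+t\mathbf 1)=w(\mathbf 1+\bar\lambda/t)\to w(\mathbf 1)\qquad(t\to\infty).$$

So every alignment weight equals $1/(k-1)$. Since $k-1\ge2$, this contradicts the fact that a weight vanishes with its eigenvalue.

*The form $\tilde\omega_k$ is not exact.* By the previous paragraph, $\omega_{k-1}$ has nonzero integral around some coordinate rectangle. Subdividing it into $n^2$ congruent pieces yields a loop of length $O(1/n)$ whose integral has modulus at least $c/n^2$.

Lift this loop to $(0,\infty)^k$ by setting $t=C/n-\int\omega_{k-1}$, with $C$ large enough that $0<t\le2C/n$. By (14), the integral of $\tilde\omega_k$ along the lift is $O(n^{-7/3})$.

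The endpoints of the lift differ only in $t$, by at least $c/n^2$. The coefficient of $dt$ in $\tilde\omega_k$ is bounded below by a positive constant. For large $n$, closing the lift by a straight segment therefore gives a loop with nonzero integral.

*The loss.* Traverse this loop many times in the appropriate direction to obtain a smooth path $\gamma:[0,1]\to(0,\infty)^k$ from $\lambda^0$ to $\lambda^1$ with $\int_\gamma\tilde\omega_k<0$. The continuous function $\tilde\omega_k(\dot\gamma)$ has negative mean. Hence there is a smooth $h$ with $h(0)=h(1)=0$ and $\dot h+\tilde\omega_k(\dot\gamma)<0$ on $[0,1]$.

The path $\lambda(u)=e^{h(u)}\gamma(u)$ has the same endpoints and satisfies $\omega_k(\dot\lambda)<0$ throughout. Extend it smoothly and positively to $\mathbb R$, and define

$$f(u,y)=\tfrac12\sum_{i=1}^k\lambda_i(u_1)\,y_i^2,\qquad(u,y)\in\mathbb R^{d-k}\times\mathbb R^k .$$

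On the manifold of global minimizers $\{y=0\}$, the flow (3) moves only $u_1$, with velocity $-\omega_k(\dot\lambda(u_1))/(2D)$. This velocity is continuous and positive on $[0,1]$. The solution from the origin is therefore unique until it reaches $u_1=1$, at a finite time $T$. Theorem 3.2 completes the proof. ∎
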